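# Privacy-Aware Compression at the Shannon Limit Through Masked Poisson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A client in private federated learning would like to use the Gaussian mechanism while sending few bits. Existing compressors alter the output distribution, spend a constant number of bits per parameter, or weaken the guarantee against the server. We show that a public random codebook allows exact compression at the Shannon limit with arbitrarily small privacy loss. For every $\gamma\in(0,1]$, any mechanism with $\mu$-Gaussian differential privacy (GDP) can be simulated exactly so that the server's entire view is $(1+\gamma)\mu$-GDP. The expected message length exceeds the information content of the output by $1/\gamma$ nats plus logarithmic terms. A matching lower bound shows that the term $1/\gamma$ is optimal, including its constant. As a consequence, we determine the asymptotic privacy-accuracy-communication region for unbiased $L_2$-bounded updates, including rates below one bit per parameter, and approach it in near-linear time.

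## 1 Introduction

In federated learning (FL), clients train a shared model by sending updates to a server. If the server is not trusted, each update must be differentially private before it leaves the client. The standard choice is the Gaussian mechanism, which is unbiased and admits exact privacy accounting. Its output, however, is a real vector with as many coordinates as the model. The central problem of privacy-aware compression is to keep the advantages of this mechanism while sending as little as possible.

Guo et al. (2023) found that their interpolated minimum variance unbiased (I-MVU) mechanism matches the Gaussian mechanism in experiments at one bit per parameter. To obtain a tight analysis in $L_2$ geometry they gave up unbiasedness, and they left open how to go below one bit. The Poisson private representation (PPR) of Liu et al. (2024) reproduces any mechanism exactly at nearly the minimum length. Its basic guarantee against the server more than doubles $\epsilon$.

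This leaves open whether the accuracy and the privacy of the Gaussian mechanism can both be kept at the information-theoretic rate. We prove that they can. Our *masked Poisson* mechanism runs PPR on a secret random subset of a public codebook. Consider updates $x\in\mathbb R^d$ with $\|x\|_2\le C$ and a noise level $\sigma$, and put
$$
\nu=\frac{C^2}{d\sigma^2},\qquad R=\frac d2\log(1+\nu). \tag{1}
$$
The mechanism has the following properties.

1. The server decodes exactly $x+\mathcal N(0,\sigma^2I)$.
2. For every pair $x,x'$, the codebook and message together are no more revealing than the Gaussian mechanism with noise level $\sigma/(1+\gamma)$. There is no additive slack in $\epsilon$ or $\delta$.
3. The expected length is at most $R+1/\gamma+O(\log(2+R+1/\gamma))$ nats. Since $R\le C^2/(2\sigma^2)$, this is bounded independently of $d$ when the noise multiplier $\sigma/C$ is fixed.

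The same encoder works for every GDP mechanism. We also prove a converse. For bounded $\nu$ and $\log R\ll1/\gamma\ll\sqrt R$, the least expected length compatible with properties 1 and 2 is
$$
R+\frac{1+o(1)}{\gamma}.
$$
The price of privacy is therefore paid once per message. In contrast, adding Gaussian noise and then compressing costs at least $\frac12\log\frac1{2\gamma}$ nats per parameter.

## 2 Background

Logarithms are natural unless marked otherwise, $\|\cdot\|$ is the Euclidean norm, and all spaces are standard Borel. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $D$ for the Kullback–Leibler divergence, and $D_\alpha$ for the Rényi divergence.

### 2.1 Differential Privacy

**Definition 1** (Dong et al., 2022). Distributions $P$ and $P'$ are *$\mu$-close* if every event $E$ satisfies
$$
P'(E)\le\Phi\big(\Phi^{-1}(P(E))+\mu\big),
$$
and the same holds with $P$ and $P'$ exchanged. A mechanism is *$\mu$-GDP* if its output distributions on neighboring inputs are $\mu$-close.

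We use two facts from Dong et al. (2022). The first is Blackwell's theorem: $P$ and $P'$ are $\mu$-close if and only if some Markov kernel maps $\mathcal N(0,1)$ to $P$ and $\mathcal N(\mu,1)$ to $P'$. In particular, $D_\alpha(P\|P')\le\alpha\mu^2/2$ for all $\alpha$. The second is composition: a product of $\mu_i$-close pairs is $(\sum_i\mu_i^2)^{1/2}$-close.

We say that a mechanism $\mathcal M$ on a subset of $\mathbb R^d$ is *$M$-metric RDP* (Rényi differentially private) if
$$
D_\alpha(\mathcal M(x)\,\|\,\mathcal M(x'))\le\alpha M\|x-x'\|^2/2\qquad\text{for all }x,x'\text{ and all }\alpha>1. \tag{2}
$$
This is the guarantee that Guo et al. prove for I-MVU. It covers client-level and sample-level privacy at once. The Gaussian mechanism satisfies it with $M=1/\sigma^2$.

### 2.2 Compression in Federated Learning

**Definition 2.** A *compressed mechanism* has a public random variable $U$ that is independent of the input. Given $x$ and $U$, the client uses private randomness to select a message from a countable set, and sends it with a prefix-free code. The server computes an output $Y$ from $U$ and the message. The *view* is the pair consisting of $U$ and the message. The *cost* at $x$ is the expected number of bits times $\log2$.

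All our privacy guarantees concern the view. They therefore protect the client from the server and account for what the message length reveals. Each training round uses a fresh $U$.

### 2.3 I-MVU and PPR

I-MVU samples a symbol from a softmax distribution whose logits are interpolated between numerically designed values. Its $L_2$ analysis joins two inputs by a line and bounds the Fisher information along that line.

PPR also samples from a softmax, taken over an infinite random codebook. Let $Y_1,Y_2,\dots$ be public samples from a reference distribution $Q$, let $T_1<T_2<\cdots$ be a unit-rate Poisson process, and let $w=d\mathcal M(x)/dQ$. PPR selects index $i$ with probability proportional to $(w(Y_i)/T_i)^\lambda$, where $\lambda>1$. The selected codeword has exactly the law $\mathcal M(x)$. Liu et al. show that an $(\epsilon,\delta)$-DP mechanism yields a $(2\lambda\epsilon,2\delta)$-DP view.

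## 3 Masked Poisson Mechanism

**Motivation.** A softmax leaks information through the selected weight and through the normalizing constant. The first leak corresponds to the output itself. The second can be just as large when one rejected codeword dominates the sum. If each codeword takes part only with a small probability, and the server does not know which ones do, then no single rejected codeword has much influence. Their total influence need not shrink, but we will show that their contributions are independent and centered. They therefore accumulate in the $L_2$ norm, which is small.

**Masked Poisson sampling.** Fix a distribution $Q$, an exponent $\lambda>1$ and a mask rate $\eta\in(0,1]$. The public codebook $U$ contains an independent sample from $Q$ at each address $(n,l)\in\mathbb N^2$. To send a sample from $P\ll Q$, with $w=dP/dQ$, the client proceeds as follows.

1. Draw a unit-rate Poisson process $T_1<T_2<\cdots$. Give arrival $i$ the address $(n,l)$, where $n=\lceil T_i\rceil$ and $l$ is its rank among the arrivals in $(n-1,n]$. Let $Y_i$ be the codeword at this address.
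2. Draw independent secret masks $\theta_i\sim\mathrm{Bernoulli}(\eta)$.
3. Select $J=j$ with probability
$$
q_j=\frac{\theta_jA_j}{\sum_i\theta_iA_i},\qquad A_i=\Big(\frac{w(Y_i)}{T_i}\Big)^{\lambda}. \tag{3}
$$
4. Send the address of $J$, using the Elias delta code for $n$ and the unary code for $l$.

The server outputs $Y_J$. Appendix B gives a sampler that terminates whenever $w$ is bounded.

**Controlling length.** Masking preserves exactness, and its effect on the length is logarithmic.

**Lemma 1.** *The denominator in (3) is almost surely positive and finite, and $Y_J\sim P$. The cost is at most $\Lambda+2\log(1+\Lambda)+O(1)$, where*
$$
\Lambda=D(P\|Q)+\frac1{\lambda-1}+\log\frac1\eta .
$$

### 3.1 Privacy Analysis

We follow the strategy of Guo et al. and differentiate along a curve joining two inputs. The view is not an exponential family, so a bound on its Fisher information is insufficient. We instead identify the whole distribution of its score. All proofs are in Appendix A.

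For positive summable weights $(A_i)$, let $p_j=\mathbb E_\theta[q_j]$ be the selection probability averaged over the masks. The derivative of $\log p_j$ with respect to $\log A_i$ is
$$
c_{ji}=\mathbf 1\{i=j\}-\frac{\mathbb E_\theta[q_iq_j]}{p_j}. \tag{4}
$$

**Lemma 2.** *For all such weights and every $j$, we have $\sum_i|c_{ji}|\le2$ and $\sum_ic_{ji}^2\le1+\eta$.*

**Definition 3.** A curve of distributions $P_t=w_tQ$, indexed by a compact interval, is *regular* if:

- all $w_t$ vanish outside a common set $\mathcal Y_+$;
- for $y\in\mathcal Y_+$, the function $t\mapsto w_t(y)$ is positive and continuously differentiable;
- the envelope $\bar w=\sup_t(w_t+|\dot w_t|)$ is $Q$-integrable.

Its *score* is $\xi_t=\dot w_t/w_t$.

We will give the server the arrival times as well, which can only reveal more. Let $\widetilde P_t$ be the law of the enlarged view $(U,T,J)$ when the client simulates $P_t$.

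**Lemma 3.** *Along a regular curve there are functions $\Xi_t$ of the enlarged view such that, for every bounded measurable $h$,*
$$
\mathbb E_{\widetilde P_{t_2}}[h]-\mathbb E_{\widetilde P_{t_1}}[h]=\int_{t_1}^{t_2}\mathbb E_{\widetilde P_t}[h\,\Xi_t]\,dt. \tag{5}
$$
*Under $\widetilde P_t$ we have*
$$
\Xi_t=\lambda\sum_{k\ge1}c_k\,\xi_t(Y'_k), \tag{6}
$$
*where the $Y'_k$ are independent samples from $P_t$, the sequence $(c_k)$ is independent of them, $\sum_k|c_k|\le2$, and $\sum_kc_k^2\le1+\eta$.*

The independence in Lemma 3 is the key point. The coefficients are computed from the codewords, but the Poisson times remove all dependence between the two once the codewords are listed by weight.

**Theorem 1.** *Let $\gamma\in(0,1]$, $\eta=\gamma^2$ and $\lambda=(1+\gamma)/\sqrt{1+\gamma^2}$. Let $\mathcal M$ be a mechanism on any input set, with $\mathcal M(x)\ll Q$ for all $x$. Its masked Poisson compression has the following properties.*

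1. *The output has law $\mathcal M(x)$.*
2. *With $D_x=D(\mathcal M(x)\|Q)$, the cost at $x$ is at most $D_x+1/\gamma+O(\log(2+D_x+1/\gamma))$. The implied constant is absolute.*
3. *If $\mathcal M(x)$ and $\mathcal M(x')$ are $\mu$-close, the two views are $(1+\gamma)\mu$-close. In particular, a $\mu$-GDP mechanism has a $(1+\gamma)\mu$-GDP view.*
4. *If $\mathcal M$ is $M$-metric RDP on a convex set and is regular along every segment, the view is $(1+\gamma)^2M$-metric RDP.*

Part 3 requires no smoothness and allows any neighboring relation. Part 4 applies, for example, to I-MVU with two grid points. If the input $X$ is random and $Q$ is the marginal law of the output, the average of $D_X$ is the mutual information $I(X;Y)$. This is a lower bound on the average cost even without privacy.

**Proof sketch.** Blackwell's theorem joins any $\mu$-close pair by a curve, indexed by $[0,\mu]$, whose score is a conditional expectation of a standard normal variable. By (6), the score of the view is then a conditional expectation of a mixture of centered normals, each with standard deviation at most $\lambda\sqrt{1+\eta}=1+\gamma$. This bounds the derivative of $\Phi^{-1}(\widetilde P_t(E))$ for every event $E$, and integration gives part 3.

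### 3.2 Extension to $L_2$-Bounded Vectors

The loss in Theorem 1 is purely multiplicative, so it does not accumulate when a vector is split into blocks. This permits a fast implementation. Running times below count real arithmetic operations, draws from standard distributions, and accesses to codebook coordinates.

**Theorem 2.** *Let $\gamma\in(0,1]$, and define $\nu$ and $R$ by (1). There is a compressed mechanism with output $\mathcal N(x,\sigma^2I)$ whose views at any $x,x'\in\mathbb R^d$ are $(1+\gamma)\|x-x'\|/\sigma$-close. For $\|x\|\le C$, it can be chosen to satisfy either of the following.*

1. *The cost is at most $R+1/\gamma+O(\log(2+R+1/\gamma))$.*
2. *Given constants $\nu_0\ge\nu$ and $\kappa>0$, the cost is at most $d\big(\frac12\log(1+\nu_0)+\kappa\big)+O(1)$, and encoding and decoding take expected time $O(d\log d)$. Here the implied constants depend only on $\gamma,\kappa,\nu_0$.*

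The decoded updates have the same law as the uncompressed ones. Hence so does the trained model, and its accuracy and privacy guarantees carry over unchanged.

## 4 Optimality

The following bounds apply to arbitrary encoders and arbitrary public randomness.

**Theorem 3.** *Let $d\ge2$. Consider a compressed mechanism on $\{\|x\|\le C\}$ that is unbiased, satisfies $\mathbb E\|Y-x\|^2\le d\sigma^2$, and has an $M$-metric RDP view.*

1. *We have $M\sigma^2\ge1$, and the worst-case cost is at least $R-\nu/2$.*
2. *Suppose also that $Y\sim\mathcal N(x,\sigma^2I)$ and $M\sigma^2\le(1+\gamma)^2$, with $\gamma\in(0,1]$. Then the worst-case cost is at least*
$$
R-\frac\nu2+\frac{1-3\sqrt{\tau/\gamma}}{\gamma},\qquad\text{where}\quad\tau=\frac8{\sqrt{d-1}}+\frac\sigma C .
$$

Part 1 follows from classical estimation and rate-distortion bounds. Part 2 shows that a private message must retain about $1/\gamma$ nats of entropy even when both the input and the public randomness are known.

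**The trade-off region.** Let $C=c\sqrt d$ with $c>0$ fixed. Call $(M,\sigma^2,b)$ *achievable* if, as $d\to\infty$, there are unbiased compressed mechanisms with $(M+o(1))$-metric RDP views, squared error at most $d\sigma^2$, and expected length at most $(b+o(1))d$ bits.

**Corollary 1.** *The triple $(M,\sigma^2,b)$ is achievable if and only if*
$$
M\sigma^2\ge1\qquad\text{and}\qquad b\ge\tfrac12\log_2(1+c^2/\sigma^2).
$$

**Corollary 2.** *Suppose that $\nu$ stays bounded, $R\to\infty$, $\gamma\log R\to0$ and $\gamma\sqrt R\to\infty$. The least worst-case cost of simulating $\mathcal N(x,\sigma^2I)$ on $\{\|x\|\le C\}$ with a $(1+\gamma)^2\sigma^{-2}$-metric RDP view is $R+(1+o(1))/\gamma$. The same holds under the stronger GDP guarantee of Theorem 2.*

**Baselines.** Rounding and sign compression of a Gaussian output inherit its privacy by post-processing. Unbiased schemes of this kind cannot approach the rates above.

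**Proposition 1.** *Suppose the encoder sees $x$ only through $Z\sim\mathcal N(x,\sigma^2(1+\gamma)^{-2}I)$. If the output is unbiased with squared error at most $d\sigma^2$ on $\{\|x\|\le C\}$, then the cost at $x=0$ is at least $\frac d2\log\frac1{2\gamma}$.*

For example, take $\sigma=C$ and a fixed $\gamma<1/2$. Post-processing needs $\Omega(d)$ bits, whereas Theorem 2 needs $O(1)$.

## 5 Related Work

**Privacy-aware compression.** MVU (Chaudhuri et al., 2022) and I-MVU (Guo et al., 2023) operate coordinatewise and need no public randomness. Chen et al. (2020) and Isik et al. (2023) study optimal mean estimation under pure local DP. Feldman and Talwar (2021), Triastcyn et al. (2021) and Shah et al. (2022) compress private mechanisms by rejection or importance sampling, which in general reproduces the output only approximately. The value of discrete mechanisms that retain exact Gaussian accounting is emphasized by Kalinin and Pagh (2026) and in *Rounding Suffices* (arXiv:2612.45655).

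**Exact channel simulation.** Our construction builds directly on PPR, which in turn builds on the Poisson functional representation of Li and El Gamal (2018). The exactness argument and the sampling strategy come from these works. Our additions are the mask, the score identity, the resulting privacy theorems and the converse. For $\eta=1$, our analysis also shows that PPR itself turns $\mu$-GDP into $\sqrt2\lambda\mu$-GDP.

Liu et al. give a second guarantee that avoids the factor 2 in $\epsilon$ by allowing additive slack $(\tilde\epsilon,\tilde\delta)$. It requires $\lambda-1$ to be at most of order $\tilde\delta\tilde\epsilon^2$, so their length bound grows polynomially in $1/\tilde\delta$. Theorem 1 needs no such slack.

**Central privacy.** Dithered quantizers (Hasırcıoğlu and Gündüz, 2024; Hegazy et al., 2024) and the simulation method of Rowan et al. (2026) produce exactly Gaussian errors. Their privacy guarantees concern decoded outputs, and do not cover a server that examines the shared randomness. Chen et al. (2022) study communication under secure aggregation, where the server sees only a sum.

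## 6 Conclusion

Every GDP mechanism can be compressed exactly to nearly its information content, with an arbitrarily small relative loss in privacy. For the Gaussian mechanism this attains the optimal privacy-accuracy-communication trade-off. A relative privacy loss of $\gamma$ costs $(1+o(1))/\gamma$ additional nats over the range in Corollary 2.

**Limitations.**

1. The privacy guarantee includes the randomness of the codebook. The server may read the codebook, but it must be honestly generated and independent of the input. We do not prove privacy for each fixed codebook.
2. Length and running time are bounded in expectation. Our time bound for a single block is exponential in its dimension, so the constant in Theorem 2(2) is large for small $\gamma$ and $\kappa$. We have not evaluated the mechanism experimentally.
3. The second-order converse assumes exactly Gaussian error. The optimal overhead when $\gamma$ is of order $R^{-1/2}$ or smaller remains open.

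## A Proofs

We use the marking and mapping theorems for Poisson processes (Last and Penrose, 2017). Attaching independent marks to a Poisson process gives a Poisson process with the product intensity. A measurable image of a Poisson process is Poisson with the image intensity.

Distinct arrivals have distinct addresses, so $(T_i,Y_i)$ is Poisson with intensity $dt\,Q(dy)$. For a probability density $w$, the map $(t,y)\mapsto(t/w(y),y)$ on $\{w>0\}$ sends this intensity to $ds\,w(y)Q(dy)$. This gives the following fact.

**Sorting property.** List the arrivals with $w(Y_i)>0$ in increasing order of $T_i/w(Y_i)$, obtaining values $S_k$ and codewords $Y'_k$. Then $(S_k)$ is a unit-rate Poisson process. The $Y'_k$ are independent samples from $wQ$, and they are independent of $(S_k)$.

### Proof of Lemma 1

The sorted weights are $S_k^{-\lambda}$, and $S_k/k\to1$ almost surely. Hence they are summable. Some of them are unmasked almost surely, so the denominator in (3) is positive.

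Let $E_i$ be independent standard exponential variables. Define
$$
B_i=\frac{T_iE_i^{1/\lambda}}{w(Y_i)},
$$
with $B_i=\infty$ if $\theta_i=0$ or $w(Y_i)=0$. Given the weights and masks, the variables $B_i^\lambda$ are independent exponentials with rates $\theta_iA_i$. Thus $J=\arg\min_iB_i$ realizes (3).

Put $a=1-1/\lambda\in(0,1)$. The triples $(B_i,E_i,Y_i)$ with $B_i<\infty$ form a Poisson process with intensity
$$
\eta\,db\cdot z^{a-1}e^{-z}\,dz\cdot P(dy).
$$
It follows that $B_J$ is exponential with rate $\eta\Gamma(a)$, that $E_J\sim\mathrm{Gamma}(a,1)$, and that $Y_J\sim P$.

We bound the three factors in $T_J=w(Y_J)B_JE_J^{-1/\lambda}$. Since $u\log(1/u)\le1/e$ and $\Gamma(a)\ge1$,
$$
\mathbb E\log^+w(Y_J)\le D(P\|Q)+1/e,\qquad
\mathbb E\log^+B_J\le\log(1+1/\eta).
$$
Convexity of $\Gamma$ gives $\Gamma(1+a)\ge1-0.58a$. Therefore
$$
\mathbb E\log^+\frac1{E_J}\le\frac1{\Gamma(a)}\int_0^1z^{a-1}\log\frac1z\,dz
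=\frac1{a\Gamma(1+a)}\le\frac1a+2 .
$$
As $1/(\lambda a)=1/(\lambda-1)$, the address $(n,l)$ of $J$ satisfies $\mathbb E\log n\le\Lambda+O(1)$.

Given the winning arrival and its marks, the other arrivals form the original marked Poisson process restricted to $\{B>B_J\}$. Their expected number in any unit interval is at most one, so $\mathbb E\,l\le2$. The Elias delta code uses at most $\log_2n+2\log_2(1+\log_2n)+1$ bits. Jensen's inequality completes the proof. ∎

### Proof of Lemma 2

Since $0\le q_j\le1$, we have $c_{jj}\in[0,1]$. Since $\sum_iq_i=1$,
$$
\sum_{i\ne j}|c_{ji}|=\frac{\mathbb E_\theta[q_j(1-q_j)]}{p_j}\le1 .
$$
For $i\ne j$, we have $q_i\le\theta_i$, and $q_j$ is nonincreasing in $\theta_i$. Hence
$$
\mathbb E_\theta[q_iq_j]\le\eta\,\mathbb E_\theta[q_j\mid\theta_i=1]\le\eta\,p_j .
$$
Thus $|c_{ji}|\le\eta$ for $i\ne j$, and $\sum_{i\ne j}c_{ji}^2\le\eta$. ∎

### Proof of Lemma 3

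Discard the arrivals with $Y_i\notin\mathcal Y_+$, which are never selected. The remaining weights satisfy $\dot A_i=\lambda A_i\xi_t(Y_i)$, and
$$
\sup_t\big(A_i(t)+|\dot A_i(t)|\big)\le(1+\lambda)\big(\bar w(Y_i)/T_i\big)^\lambda .
$$
The right side is almost surely summable, by the sorting property applied to $\bar w/\mathbb E_Q\bar w$. Fix $(U,T)$ for which this holds. We can then differentiate (3) term by term:
$$
\dot q_j=\lambda q_j\Big(\xi_t(Y_j)-\sum_iq_i\,\xi_t(Y_i)\Big).
$$
When $\theta_j=1$, the denominator in (3) is at least $\min_tA_j(t)>0$. When $\theta_j=0$, we have $q_j=0$. So this series converges absolutely, with a bound that is uniform in $t$ and in the masks. Averaging over the masks gives
$$
\dot p_j(t)=p_j(t)\,\Xi_t(U,T,j),\qquad
\Xi_t(U,T,j):=\lambda\sum_ic_{ji}(t)\,\xi_t(Y_i). \tag{7}
$$

Now fix $t$ and apply the sorting property to $w_t$. Let $k^*$ be the position of $J$ in the sorted list. The masks are independent and identically distributed, so the formulas for $p_j$ and $c_{ji}$ are equivariant under relabeling. In particular, the conditional law of $k^*$ given $(U,T)$ depends only on $(S_k)$. The sequence $(Y'_k)$ is therefore independent of $((S_k),k^*)$.

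In the sorted labeling, the coefficients $c_k:=c_{k^*k}$ are functions of $((S_k),k^*)$. This proves (6), and Lemma 2 gives the bounds on $(c_k)$.

Finally,
$$
\mathbb E\sum_j|\dot p_j(t)|=\mathbb E_{\widetilde P_t}|\Xi_t|\le2\lambda\,\mathbb E_{P_t}|\xi_t|\le2\lambda\,\mathbb E_Q\bar w . \tag{8}
$$
The law of $(U,T)$ does not depend on $t$, and $\mathbb E_{\widetilde P_t}[h]=\mathbb E\sum_jp_j(t)h(U,T,j)$. Integrating (7) and applying Fubini's theorem, justified by (8), proves (5). ∎

### Proof of Theorem 1

Write $L=\lambda\sqrt{1+\eta}=1+\gamma$.

**Parts 1 and 2.** These follow from Lemma 1, because
$$
\frac1{\lambda-1}=\frac{\lambda+1}{\lambda^2-1}\le\frac{(2+\gamma)(1+\gamma^2)}{2\gamma}\le\frac1\gamma+2 .
$$

**Part 3.** By Blackwell's theorem, some kernel $\mathsf K$ maps $\mathcal N(0,1)$ to $\mathcal M(x)$ and $\mathcal N(\mu,1)$ to $\mathcal M(x')$. Let $P_t$ be the image of $\mathcal N(t,1)$ under $\mathsf K$, for $t\in[0,\mu]$. Let $\pi_y$ be the conditional law of the kernel's input given output $y$, when $t=0$. Then $P_t$ has $Q$-density
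$$
w_t(y)=w_0(y)\int e^{tg-t^2/2}\,\pi_y(dg).
$$
The integrand plus the absolute value of its $t$-derivative is at most $(1+\mu+|g|)e^{\mu|g|}$, which is integrable under $\mathcal N(0,1)$. After modification on a $Q$-null set, the curve is therefore regular. Such a modification does not change the law of the view.

Differentiating shows that, under $P_t$, we have $\xi_t(Y)=\mathbb E[G\mid Y]$, where $G\sim\mathcal N(0,1)$ is the kernel's input minus $t$. In (6) we may thus write $\xi_t(Y'_k)=\mathbb E[G_k\mid Y'_k]$, with independent pairs $(G_k,Y'_k)$ that are independent of $(c_k)$.

Consequently, $\Xi_t$ is a conditional expectation of $\lambda\sum_kc_kG_k$. Given $(c_k)$, this sum is a centered normal variable with standard deviation at most $L$. Jensen's inequality gives
$$
\mathbb E_{\widetilde P_t}(\pm\Xi_t-z)_+\le\mathbb E(LG-z)_+\qquad\text{for all }z\in\mathbb R .
$$

Fix an event $E$ and put $f(t)=\widetilde P_t(E)$. The laws $\widetilde P_t$ have the same null sets, because $p_j(t)>0$ exactly when $Y_j\in\mathcal Y_+$. So either $f$ is constantly 0 or 1, or it stays in $(0,1)$. In the second case, set $u=\Phi^{-1}(f(t))$ and $z=-Lu$. By (5), for almost every $t$,
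$$
\pm f'(t)\le z f(t)+\mathbb E(LG-z)_+
=-Lu\Phi(u)+L\big(\varphi(u)+u\Phi(u)\big)=L\varphi(u).
$$
This is a differential inequality of the type used by Bakry and Ledoux (1996). Since $f$ is absolutely continuous, it shows that $\Phi^{-1}(f(t))$ is $L$-Lipschitz. Thus $\widetilde P_0$ and $\widetilde P_\mu$ are $L\mu$-close. The actual view is a function of the enlarged view, so the same holds for it.

**Part 4.** Parametrize the segment from $x'$ to $x$ at unit speed by $t\in[0,\Delta]$, where $\Delta=\|x-x'\|$. For interior $t$, any $s>0$ and small $\epsilon>0$, condition (2) at order $s/\epsilon$ gives
$$
\mathbb E_{P_t}\big(w_{t\pm\epsilon}/w_t\big)^{s/\epsilon}\le e^{Ms^2/2}.
$$
By Fatou's lemma, $\mathbb E_{P_t}e^{s\xi_t}\le e^{Ms^2/2}$ for all real $s$. Conditioning on $(c_k)$ in (6), and applying Fatou's lemma to the partial sums, yields
$$
\mathbb E_{\widetilde P_t}e^{s\Xi_t}\le e^{L^2Ms^2/2}. \tag{9}
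$$

We integrate (9) by a Harnack-type argument in the spirit of Wang (1997). Let $h$ be bounded above and bounded below by a positive constant. Let $r(t)$ decrease linearly from $\alpha/(\alpha-1)$ to $1$, so that $|r'|=1/((\alpha-1)\Delta)$. Define
$$
F(t)=\frac1{r(t)}\log\mathbb E_{\widetilde P_t}h^{r(t)},
$$
and let $W_t$ be the distribution proportional to $h^{r(t)}\widetilde P_t$. By (7) and (8), $F$ is absolutely continuous, and almost everywhere
$$
F'=-\frac{|r'|}{r^2}D(W_t\|\widetilde P_t)+\frac1r\,\mathbb E_{W_t}\Xi_t .
$$
The Gibbs variational inequality and (9) give
$$
\mathbb E_{W_t}\Xi_t\le\frac{D(W_t\|\widetilde P_t)}s+\frac{L^2Ms}2\qquad\text{for all }s>0.
$$
Taking $s=r/|r'|$ gives $F'\le L^2M/(2|r'|)$. Hence
$$
\mathbb E_{\widetilde P_\Delta}h\le e^{(\alpha-1)L^2M\Delta^2/2}\,\big(\mathbb E_{\widetilde P_0}h^{\alpha/(\alpha-1)}\big)^{(\alpha-1)/\alpha}.
$$
By Hölder duality, this is the bound $D_\alpha(\widetilde P_\Delta\|\widetilde P_0)\le\alpha L^2M\Delta^2/2$. Data processing transfers it to the actual view. ∎

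### Proof of Theorem 2

Rescale so that $\sigma=1$.

**Part 1.** Take $Q=\mathcal N(0,(1+\nu)I)$. For $\|x\|^2\le d\nu$,
$$
D(\mathcal N(x,I)\|Q)=\frac d2\log(1+\nu)+\frac12\Big(\frac{d+\|x\|^2}{1+\nu}-d\Big)\le R. \tag{10}
$$
The laws $\mathcal N(x,I)$ and $\mathcal N(x',I)$ are $\|x-x'\|$-close, so Theorem 1 applies.

**Part 2.** Multiply the coordinates of $x$ by public random signs, and then apply the orthogonal discrete cosine transform. This takes time $O(d\log d)$. The entries of the transform are at most $\sqrt{2/d}$ in absolute value. Each coordinate of the resulting vector $z$ is therefore sub-Gaussian with variance proxy $2\nu_0$, and
$$
\mathbb E\exp\big(z_i^2/(8\nu_0)\big)\le\sqrt2. \tag{11}
$$

Split $z$ into $\lceil d/m\rceil$ blocks of length at most $m$. Compress the Gaussian mechanism independently on each block, using the reference distribution
$$
Q=\tfrac12\mathcal N(0,(1+\nu_0)I)+\tfrac12\mathcal N(0,(1+4m\nu_0)I).
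$$
The server inverts the transform and the signs, and obtains exactly $\mathcal N(x,I)$.

*Privacy.* Given the signs, Theorem 1 and composition show that the views are $(1+\gamma)\|x-x'\|$-close. This survives averaging over the signs, because $u\mapsto\Phi(\Phi^{-1}(u)+\mu)$ is concave.

*Cost.* Using the first component of $Q$ and (10), the block divergences sum to at most $\frac d2\log(1+\nu_0)+\lceil d/m\rceil\log2$. By Theorem 1 and Jensen's inequality, the cost exceeds $\frac d2\log(1+\nu_0)$ by at most
$$
\lceil d/m\rceil\cdot O\big(1/\gamma+\log(2+m\nu_0)\big).
$$
This is at most $\kappa d+O(1)$ for a large enough constant $m=m(\gamma,\kappa,\nu_0)$.

*Time.* Using the second component of $Q$, the density ratio for a block $v$ satisfies
$$
\sup w\le2(1+4m\nu_0)^{m/2}\exp\Big(\frac{\|v\|^2}{8m\nu_0}\Big).
$$
By Jensen's inequality and (11), the last factor has expectation at most $\sqrt2$. The sampler of Appendix B therefore takes constant expected time per block. ∎

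### Proof of Theorem 3

Rescale so that $\sigma=1$. We use the Gaussian rate-distortion bound: if $Z\sim\mathcal N(0,vI_d)$ and some function of $Y$ predicts $Z$ with mean squared error at most $\epsilon dv$, then
$$
I(Z;Y)\ge\tfrac d2\log(1/\epsilon). \tag{12}
$$

**Part 1.** For a unit vector $v$ and small $h>0$, unbiasedness and the Cauchy–Schwarz inequality give
$$
h^2\le\mathrm{Var}_{x=0}\langle v,Y\rangle\,\big(e^{Mh^2}-1\big),
$$
where we used (2) at $\alpha=2$. Letting $h\to0$ and summing over an orthonormal basis shows that $M\ge1$.

Let $X$ be uniform on the sphere $\Sigma=\{\|x\|=C\}$, and let $J$ now denote the message. The code is prefix-free and $U$ is independent of $X$, so
$$
\text{worst-case cost}\ge H(J\mid U)\ge I(X;Y)+H(J\mid X,U). \tag{13}
$$
Choose an independent radius $\rho$ such that $Z=\rho X/C\sim\mathcal N(0,\nu I)$. Then $\mathbb E\rho^2=C^2$, and the Gaussian Poincaré inequality gives $\mathrm{Var}\,\rho\le\nu$. Unbiasedness and the error bound give $\mathbb E\langle Z,Y\rangle=C\,\mathbb E\rho$ and $\mathbb E\|Y\|^2\le C^2+d$. The best scalar multiple of $Y$ therefore predicts $Z$ with mean squared error at most
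$$
C^2-\frac{C^2(C^2-\nu)}{C^2+d}=C^2\,\frac{d+\nu}{C^2+d}.
$$
By data processing and (12),
$$
I(X;Y)\ge I(Z;Y)\ge R-\tfrac d2\log(1+\nu/d)\ge R-\nu/2 .
$$

**Part 2.** Put $n=d-1$, $L=1+\gamma\le2$ and $H=H(J\mid X,U)$. By (13), it suffices to prove
$$
\gamma H\ge1-3\sqrt{\tau/\gamma}. \tag{14}
$$
We may assume $\tau\le\gamma$ and $H\le1/\gamma$, since otherwise (14) is immediate. Let $p_x(u,j)$ be the probability of message $j$ given $(x,u)$, and let $\ell=-\log p_X(U,J)\ge0$. Then $H=\mathbb E\ell$.

*Step 1: the score exists and is sub-Gaussian.* Squared Hellinger distance is at most the KL divergence. So (2) shows that $x\mapsto\sqrt{p_x}$ is a Lipschitz map from $\Sigma$ into the Hilbert space of square-integrable functions of $(u,j)$. Such a map is differentiable almost everywhere. By Fubini's theorem, for almost every $(u,j)$ the function $x\mapsto\sqrt{p_x(u,j)}$ belongs to the Sobolev space $H^1(\Sigma)$, with this derivative as its weak gradient.

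Define the tangent vector $\Xi=2\nabla\sqrt p/\sqrt p$ where $p>0$, and put $\Xi=0$ elsewhere. Then $\nabla p=p\,\Xi$.

At a point $x$ of differentiability, take a curve $x_h$ in $\Sigma$ with $x_0=x$ and initial velocity $v$. Under input $x$, the variable $h^{-1}\log(p_{x_h}/p_x)$ converges in probability to $\langle v,\Xi\rangle$. Condition (2) at order $1/h$ and Fatou's lemma give
$$
\mathbb E_xe^{\langle v,\Xi\rangle}\le e^{L^2\|v\|^2/2}.
$$
Averaging over a Gaussian tangent vector $v$ with covariance $2sL^{-2}I_n$ yields
$$
\mathbb E\,e^{s\|\Xi\|^2/L^2}\le(1-2s)^{-n/2}\qquad(0<s<1/2).
$$
Take $s=1/(4\sqrt n)$. Then $(1-2s)^{-n/2}e^{-sn}\le e^{1/8}$. Together with $z_+\le e^{sz-1}/s$, this gives
$$
\mathbb E\big(\|\Xi\|^2/L^2-n\big)_+\le2\sqrt n .
$$

Let $Y_\perp$ be the component of $Y$ orthogonal to $X$. By exactness, $\|Y_\perp\|^2\sim\chi_n^2$, so the same calculation gives $\mathbb E(\|Y_\perp\|^2-n)_+\le2\sqrt n$. Define $V=\langle\Xi,Y_\perp\rangle/n$. Since $V\le\frac L{2n}\big(\|\Xi\|^2/L^2+\|Y_\perp\|^2\big)$, we obtain
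$$
\mathbb E(V-L)_+\le4/\sqrt n. \tag{15}
$$

*Step 2: integration by parts.* Fix $(u,j)$, and let $y$ be the corresponding output. On $\Sigma$, the function $x\mapsto\langle y,x\rangle$ has gradient $y_\perp$ and Laplacian $-n\langle y,x\rangle/C^2$. For any Lipschitz, piecewise $C^1$ function $\psi$ on $[0,1]$ with $\psi(0)=0$, it follows that
$$
\int_\Sigma\psi'(p)\,p\,\langle\Xi,y_\perp\rangle\,dx=\frac n{C^2}\int_\Sigma\psi(p)\,\langle y,x\rangle\,dx .
$$
Sum over $j$ and average over $u$. Both sides are absolutely integrable, because $\psi'$ and $\psi(p)/p$ are bounded. With $G=\langle Y-X,X\rangle/C\sim\mathcal N(0,1)$, we get
$$
\mathbb E\big[\psi'(p)\,V\big]=\mathbb E\Big[\frac{\psi(p)}p\Big(1+\frac GC\Big)\Big]. \tag{16}
$$

*Step 3: choice of $\psi$.* Let $K=(\gamma\tau)^{-1/2}\ge1$, and take
$$
\psi(p)=p\big(1+\min\{-\log p,K\}\big).
$$
Then $\psi'(p)=\min\{\ell,K\}+\mathbf 1\{\ell>K\}$, which lies in $[0,K+1]$. Its value at $\ell=K$ is irrelevant, since $\nabla p=0$ almost everywhere on a level set of $p$.

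Write $H_K=\mathbb E\min\{\ell,K\}\le H$. By (15) and Markov's inequality, the left side of (16) is at most
$$
L\Big(H_K+\frac HK\Big)+\frac{4(K+1)}{\sqrt n}\le(1+\gamma)H_K+\frac{2H}K+\frac{8K}{\sqrt n}.
$$
The right side of (16) is at least $1+H_K-K/C$. Combining the two bounds gives
$$
\gamma H\ge\gamma H_K\ge1-\frac{2H}K-K\tau\ge1-3\sqrt{\tau/\gamma},
$$
which is (14). ∎

### Proofs of the Corollaries and Proposition 1

For Corollary 1, necessity is Theorem 3(1). Sufficiency is Theorem 2(1) with $\gamma=d^{-1/4}$.

For Corollary 2, the logarithmic term in Theorem 2(1) is $o(1/\gamma)$. Moreover, $R\le C^2/(2\sigma^2)=d\nu/2$ and $\nu$ is bounded, so $\tau=O(R^{-1/2})=o(\gamma)$. Theorem 3(2) gives the matching lower bound.

For Proposition 1, the function $\mathbb E[Y\mid Z]$ does not depend on $x$ and is unbiased on an open set of inputs. Completeness of the Gaussian location family gives $\mathbb E[Y\mid Z]=Z$. Put $v=\sigma^2(1+\gamma)^{-2}$. At $x=0$ we have $\mathbb E\langle Z,Y\rangle=dv$ and $\mathbb E\|Y\|^2\le d\sigma^2$. A scalar multiple of $Y$ therefore predicts $Z$ with mean squared error at most $dv(1-v/\sigma^2)\le2\gamma dv$. The cost is at least $I(Z;Y)$, and (12) completes the proof. ∎

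## B Computing the Message

Suppose a bound $w\le w_{\max}$ is known. In the notation of Lemma 1, put $b_i=T_iE_i^{1/\lambda}$, so that $B_i=b_i/w(Y_i)$ for unmasked arrivals. Listed by increasing $b$, these arrivals form a Poisson stream of rate $\eta\Gamma(a)$ with independent $\mathrm{Gamma}(a,1)$ marks $E$. Their arrival times are $T=bE^{-1/\lambda}$.

**Algorithm.** Generate this stream while keeping the smallest value $B_{\mathrm{best}}$ evaluated so far.

1. If the current point has $b>w_{\max}B_{\mathrm{best}}$, stop and return the address of the best arrival.
2. If its time $T$ lies in an interval $(n-1,n]$ that has already been opened, discard it.
3. Otherwise, open that interval. Draw an additional unit-rate Poisson process in it, with masks and exponential marks, and delete the unmasked points whose $b$-value is below the current one. The remaining points, together with the current point, are the arrivals in the interval. Assign their addresses and evaluate their values $B_i$.

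Step 3 samples the correct conditional law, because a Poisson process is independent on disjoint regions. Step 2 prevents a region from being sampled twice. At termination, every arrival not yet evaluated has $B_i\ge b_i/w_{\max}>B_{\mathrm{best}}$. The algorithm therefore returns exactly the address of $J$.

The winner is evaluated by stream time $w_{\max}B_J$. This is the first time at which the stream parameter reaches $w_{\max}B_{\mathrm{best}}$, so it is a stopping time. By optional stopping, the expected number of stream points up to that time is
$$
\eta\Gamma(a)\,w_{\max}\,\mathbb EB_J=w_{\max}.
$$
Each opened interval contains at most two arrivals in expectation. Hence the algorithm uses $O(w_{\max})$ density evaluations and other operations in expectation.
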